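# The Value Function of an Integer Linear Program as a Minimum of Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *repetition* of the value function of an integer linear program (ILP) in standard form extends one of its values additively along linearly independent directions. Every such value function is the minimum of finitely many repetitions. We study how many are needed in the worst case when there are $m$ constraints with integer coefficients of absolute value at most $\Delta$. For one constraint, the answer is $\Theta(\Delta\log\Delta\log\log\Delta)$. For two, $\Omega(\Delta^{7/3})$ can be necessary. In general, $(C_\varepsilon m^4\Delta^{2+\varepsilon})^m$ suffice for every $\varepsilon>0$, whereas the earlier bounds known to us have an exponent quadratic in $m$. The constant 2 cannot be lowered: for every sufficiently large $m$ and then all sufficiently large $\Delta$, we construct a matrix that requires $\Delta^{(2-\varepsilon)m}$ repetitions for every objective function.

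## 1 Introduction

Our subject is the size of explicit formulas for value functions. Güzelsoy and Ralphs [2008] proved that the value function $z$ of a mixed-integer linear program (MILP) with one constraint is determined by its values near the origin. If $z$ is concave between zero and the largest coefficient $d_r$, their Theorem 16 makes this explicit: $z(p+kd_r)=z(p)+kz(d_r)$ for $0\le p<d_r$ and $k\in\mathbb Z_+$. Otherwise, they evaluate $z(d)$ by a search over partitions of $d$. We ask how far the explicit formula can be carried without concavity and with several constraints, if we allow a minimum of formulas of the same kind, which we call repetitions.

A natural benchmark is the number of possible columns, which is of order $\Delta^m$ for fixed $m$. We show that one constraint exceeds this benchmark by a factor of order exactly $\log\Delta\log\log\Delta$ in the worst case (Theorem 6). Two constraints already exceed it by a power of $\Delta$ (Theorem 8). The main result is that the worst-case exponent of $\Delta$ is at most $2m$ (Theorem 5) and is asymptotic to $2m$ as $m$ grows (Theorem 10).

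Finite descriptions of value functions have a long history. The eventual periodicity found by Gilmore and Gomory [1966] gives $O(\Delta^2)$ repetitions for one constraint. Blair and Jeroslow [1982] and Blair [1995] obtained closed forms of a different kind, based on nested rounding. Hoşten and Thomas [1999] covered the optimal solutions by *standard pairs*. These are special repetitions, but their number can reach $\Delta^{\Omega(m^2)}$ (Example 1). For the zero objective, our question concerns semilinear descriptions of an integer cone. There, the decompositions of Kopczyński and To [2010] and Chistikov and Haase [2016] have size $(m\Delta)^{O(m^2)}$, and we know of no smaller general bound. Our upper bounds use the subset-sum counting of Gomory [1969] and Eisenbrand and Shmonin [2006]; see Aliev et al. [2026] for recent estimates of this type. For one constraint, Chan and He [2022] and Deng et al. [2023] build optimal solutions by repeating columns of smaller ones. A bound of $\Delta\log^{O(1)}\Delta$ can be extracted from their arguments, so the contribution of Theorem 6 is the exact order.

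## 2 Repetitions and the Value Function

Let $\Delta\ge2$ be an integer, let $A\in\mathbb Z^{m\times n}$ have columns $a_j$ with $\|a_j\|_\infty\le\Delta$, and let $c\in\mathbb R^n$. The value function is
$$z(d)=\min\{cx\mid Ax=d,\ x\in\mathbb Z^n_+\}.\tag{1}$$
We call $d$ *feasible* if (1) has a solution and set $z(d)=\infty$ otherwise. We assume that $z(0)=0$. Then the minimum is attained for every feasible $d$, and $z$ is subadditive. We write $S(x)$ for the support of $x$ and $e_i$ for a unit vector.

**Definitions**

- A *repetition* $R=(p;q_1,\dots,q_k)$ consists of feasible right-hand sides such that the *steps* $q_1,\dots,q_k$ are linearly independent. We allow $k=0$.
- If $d=p+\sum_i\mu_iq_i$ with $\mu\in\mathbb Z_+^k$, we put $F_R(d)=z(p)+\sum_i\mu_iz(q_i)$. Otherwise $F_R(d)=\infty$. We say that $R$ *covers* $d$ if $F_R(d)=z(d)<\infty$.
- The least number of repetitions covering all feasible $d$ is $\nu(z)$. Its supremum over all $n$, $A$ and $c$ as above is $\nu_m(\Delta)$.

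By subadditivity, $F_R\ge z$, so a covering family gives the formula $z=\min_RF_R$. Because the steps are independent, each term is evaluated by solving a linear system.

Such formulas transfer to MILPs by a standard splitting argument. Let $z_M$ be the value function obtained from (1) by making some variables continuous, and assume that $z_M(0)=0$. Let $z_C$ be the value function of the linear program on the continuous variables alone.

**Proposition 1** *For every $d\in\mathbb R^m$,*
$$z_M(d)=\min\{z(\lfloor d\rfloor-\rho)+z_C(d-\lfloor d\rfloor+\rho)\mid\rho\in\mathbb Z^m,\ \|\rho\|_\infty\le m\Delta\}.$$

**Proof.** Adding solutions shows that each term is at least $z_M(d)$. Conversely, any solution $x$ of the MILP can be changed, without raising its cost, so that at most $m$ continuous variables are positive. Split it into $\lfloor x\rfloor$ and $x-\lfloor x\rfloor$, and take $\rho=\lfloor A(x-\lfloor x\rfloor)\rfloor$. □

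For $m=1$, scale the nonzero continuous columns to $\pm1$. The same splitting shows that $z_M=z$ on $\mathbb Z$. Between consecutive integers, $z_M$ is then given by the two slopes of Güzelsoy and Ralphs.

Call $x$ *canonical* if it is the lexicographically smallest optimal solution for $Ax$, and *uniquely optimal* if it is the only one. The next lemma is well known.

**Lemma 2**

*(i) If $x$ is canonical, then so is every integer $y$ with $0\le y\le x$. In particular, the vectors $Ay$ are distinct. The same holds with "uniquely optimal" in place of "canonical."*

*(ii) If $x$ is canonical, then $|S(x)|\le L$, where $L=2m\log_2(4m\Delta)$.*

**Proof.**

(i) A competitor $y'$ of $y$ gives the competitor $x-y+y'$ of $x$.

(ii) Let $|S(x)|=\lambda m>0$. The subset sums of the columns in $S(x)$ are distinct by (i), so $2^{\lambda m}\le(\lambda m\Delta+1)^m$. Hence $2^\lambda\le2\lambda m\Delta\le4m\Delta\,2^{\lambda/2}$. □

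Both our upper and lower bounds for several constraints depend on the quantity
$$\beta(x)=\min_\sigma\prod_{j\in S(x)\setminus\sigma}x_j,\tag{2}$$
where $\sigma$ ranges over the subsets of $S(x)$ that index linearly independent columns.

## 3 An Upper Bound

We need the following count of the integer points in a zonotope.

**Theorem 3** *(Stanley [1991]) Let $v_1,\dots,v_k\in\mathbb Z^m$. The number of integer points in $\{\sum_i\theta_iv_i\mid\theta\in[0,1]^k\}$ is $\sum_\sigma h(\sigma)$. The sum is over the linearly independent subfamilies $\sigma$, the number $h(\sigma)$ is the greatest common divisor of the maximal minors of the subfamily, and $h(\emptyset)=1$.*

**Lemma 4** *If $x$ is canonical, then $\beta(x)\le\Pi$, where $\Pi=((L+1)\sqrt m\,\Delta)^m$.*

**Proof.** By Lemma 2, the zonotope generated by the vectors $x_ja_j$, $j\in S(x)$, contains at least $\prod_{j\in S(x)}x_j$ integer points. It has at most $(L+1)^m$ independent subfamilies. For each of them, Hadamard's inequality gives $h(\sigma)\le(\sqrt m\,\Delta)^m\prod_{j\in\sigma}x_j$. Apply Theorem 3 and divide by the largest of the products $\prod_{j\in\sigma}x_j$. □

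**Theorem 5** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $m$ and $\Delta$,*
$$\nu_m(\Delta)\le(C_\varepsilon m^4\Delta^{2+\varepsilon})^m.$$
*The steps can be taken to be columns of $A$.*

**Proof.** Let $x$ be canonical and let $\sigma$ attain the minimum in (2). The repetition with $p=\sum_{j\notin\sigma}x_ja_j$ and steps $a_j$, $j\in\sigma$, covers $Ax$. We count the repetitions obtained in this way.

Put $\delta=\min\{\varepsilon/5,1/10\}$ and choose a positive integer $B$ with $\sum_{u\ge B}u^{-1-\delta}\le1$. The repetition is determined by three choices.

1. *The vector $y$ with $y_j=\min\{x_j,B\}$.* It is canonical, so it is determined by $Ay$. Since $\|Ay\|_\infty\le BL\Delta$, there are at most $(2BL\Delta+1)^m$ choices.

2. *The set $\sigma\subseteq S(y)$.* There are at most $(L+1)^m$ choices.

3. *The values $x_j$ for those $j\notin\sigma$ with $y_j=B$.* These integers are at least $B$, and their product is at most $\Pi$. If there are $k$ of them, the number of choices is at most
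$$\sum_{u_1,\dots,u_k\ge B}\Big(\frac{\Pi}{u_1\cdots u_k}\Big)^{1+\delta}\le\Pi^{1+\delta}.$$

The $m$-th root of the product of these bounds is at most $2B(L+1)^{3+\delta}m^{(1+\delta)/2}\Delta^{2+\delta}$. Since $L+1=O_\delta(m^{1+\delta}\Delta^\delta)$, this is $O_\delta(m^4\Delta^{2+5\delta})$. □

With Proposition 1, this also gives a formula with $(m\Delta)^{O(m)}$ terms for $z_M$.

It is essential that a repetition may overestimate $z$ on part of its domain. Call $R$ *exact* if $F_R=z$ wherever $F_R$ is finite, as is the case for standard pairs. To show that exact repetitions are insufficient, we use a device that returns in Section 6.

A *counter of length $g$* is a block of $g$ rows together with $g$ *carry columns*. On this block the carry columns are $\Delta e_i-e_{i+1}$ for $i<g$, and $\Delta e_g$. They vanish in all other rows. The *reading* of $y\in\mathbb Z^g$ is $\sum_iy_i\Delta^{i-1}$ modulo $\Delta^g$. The carry columns are linearly independent and have reading zero. The vector $\Delta^ge_1$ is a nonnegative integer combination of them.

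**Example 1** Let $m=2k$ and $Q=\Delta^k$, and let the last $k$ rows be a counter whose carry columns cost nothing. For $1\le i\le k$, add a column $(e_i,0)$ of cost $0$ and a column $(e_i,e_1)$ of cost $Q^i$.

Any $Q$ costly columns in a solution can be replaced by columns of cost zero. Hence $z$ is bounded on the feasible set. Every step $q$ of an exact repetition therefore has $z(q)=0$, so the repetition takes only one finite value.

Now let $b\in\mathbb Z^k_+$ with $\|b\|_1<Q$. For the right-hand side $(b,\|b\|_1e_1)$, the reading forces $\|b\|_1$ costly columns, so the optimal value is $\sum_ib_iQ^i$. These values are distinct. Thus at least $Q^k/k!=\Delta^{m^2/4}/k!$ exact repetitions are needed. □

## 4 A Single Constraint

For one constraint we can determine $\nu_1(\Delta)$ up to a constant factor. The upper bound uses consistent random sampling, an idea from Broder [1997] and Kleinberg and Tardos [2002].

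**Theorem 6** *As $\Delta\to\infty$, we have $\nu_1(\Delta)=\Theta(\Delta\log\Delta\log\log\Delta)$.*

**Proof.**

*Upper bound.* By symmetry, it suffices to cover the positive right-hand sides. For feasible $d>\Delta$, list the columns of an optimal solution with multiplicity. The first positive partial sum $j$ is at most $\Delta$, and $z(d)=z(j)+z(d-j)$. By induction, we may replace the ILP by the one whose columns are the feasible $j\in\{1,\dots,\Delta\}$, with costs $z(j)$. This is the integer form of Theorem 15 of Güzelsoy and Ralphs.

Let $j^*$ minimize $z(j)/j$. A solution for $d\ge\Delta^2$ uses at least $j^*$ columns, counted with multiplicity. Some nonempty subcollection has a sum divisible by $j^*$, and it can be replaced by copies of $j^*$ at no extra cost. Hence the repetitions $(p;j^*)$ with feasible $p\in[\Delta^2-j^*,\Delta^2)$ cover all feasible $d\ge\Delta^2$.

For the remaining range, let $E_j$ be independent exponential random variables of mean one. If $d>0$ has canonical solution $x$, let $\lambda(d)$ be the $j\in S(x)$ minimizing $E_j/x_j^2$. Then $\Pr[\lambda(d)=j]=x_j^2/\|x\|_2^2$. Call $d$ *initial* if, for $j=\lambda(d)$, either $d=j$ or $\lambda(d-j)\ne j$. The repetitions $(d;\lambda(d))$ with $d<\Delta^2$ initial cover all feasible right-hand sides in $(0,\Delta^2)$.

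Suppose that $\Delta<d<\Delta^2$. For $j\in S(x)$, the canonical solution for $d-j$ is $x-e_j$, so $\lambda(d-j)=j$ implies $\lambda(d)=j$. Therefore
$$\Pr[d\text{ is initial}]=\sum_{j\in S(x)}\left(\frac{x_j^2}{\|x\|_2^2}-\frac{(x_j-1)^2}{\|x-e_j\|_2^2}\right)\le\frac{2\|x\|_1}{\|x\|_2^2}.$$

Put $k=\|x\|_1\ge d/\Delta$ and $\ell=2\log_2\Delta$. Lemma 2 gives $\prod_j(1+x_j)\le d+1\le2^\ell$. Thus the coordinates not exceeding $k/(2\ell)$ sum to at most $k/2$, and there are at most $\ell/\log_2(1+k/(2\ell))$ others. By the Cauchy–Schwarz inequality,
$$\Pr[d\text{ is initial}]\le\frac{8\ell}{k\log_2(1+k/(2\ell))}.$$

For $1\le i\le\log_2\Delta$, the range $2^i\le d/(2\ell\Delta)<2^{i+1}$ therefore contains $O(\ell\Delta/i)$ initial points in expectation. Summing over $i$ and adding the points below $4\ell\Delta$ gives the bound.

*Lower bound.* We construct many uniquely optimal vectors that are pairwise incomparable in the componentwise order. This suffices: if $x^p$ and $x^q$ are optimal for $p$ and $q$, then the uniquely optimal vectors whose right-hand sides are covered by $(p;q)$ lie on the chain $x^p+\mathbb Z_+x^q$.

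Choose a prime $P\in(\Delta/4,\Delta/2]$ and let $r=\lfloor(\ln P)^{1/3}\rfloor$. Put $a_0=P$ and $c_0=0$. For $1\le i\le r+1$, put $c_i=P^i$ and choose $a_i$ independently and uniformly from $\{P,\dots,2P-1\}$. For a right-hand side below $P^2$, all coordinates of a solution are below $P$. Different solutions then have different costs, and the last coordinate in which they differ decides which is cheaper.

For integers $2\le t\le r$ and $P^{1/(4t)}\le s\le P^{1/(3t)}$, define
$$k=(P/(8s))^{1/t},\qquad W_{t,s}=k\,(t!\,a_1\cdots a_t)^{1/t}.$$
Then $Pk\le W_{t,s}\le2tPk$ and $\frac13P^{1/t-1/(3t^2)}\le k\le P^{1/t}$. Since $\ln P\ge r^3$, for large $P$ we have, uniformly in $t$ and $s$,
$$k\ge4t(s+t),\qquad s\ge(3t)^{2t},\qquad 3tk<P.\tag{3}$$
For $t<t'$ we also have
$$W_{t,s}/W_{t',s'}\ge P^{1/(3t^2)}/(6r)\ge e^{r/3}/(6r)>1.\tag{4}$$

Let $X_{t,s}$ consist of the nonnegative integer vectors $x$ with $x_{t+1}=s$, with $x_i=0$ for $i>t+1$, and with
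$$W_{t,s}-P<\sum_{i=0}^ta_ix_i\le W_{t,s}.$$
Their right-hand sides are below $P^2$ by (3).

1. *The vectors in $\bigcup_{t,s}X_{t,s}$ are pairwise incomparable.* Suppose that $x\in X_{t,s}$ and $x'\in X_{t',s'}$ are distinct and $x\le x'$. Then $t\le t'$. If $t<t'$, we get $W_{t,s}<ax\le W_{t',s'}$, contrary to (4). If $t=t'$ and $s=s'$, the two sums differ by at least $P$, which is impossible. If $t=t'$ and $s<s'$, then (3) gives the contradiction
$$W_{t,s}-P<W_{t,s'}\le W_{t,s}\Big(1-\frac1{t(s+1)}\Big)\le W_{t,s}-P.$$

2. *Each $X_{t,s}$ is large.* Let $N(W)$ count the $y\in\mathbb Z_+^t$ with $\sum_{i=1}^ta_iy_i\le W$. Comparing volumes gives
$$\frac{W^t}{t!\,a_1\cdots a_t}\le N(W)\le\frac{(W+2Pt)^t}{t!\,a_1\cdots a_t}.$$
Each $y$ counted by $N(W_{t,s})$ admits exactly one value of $x_0$, so $|X_{t,s}|=N(W_{t,s})\ge k^t$. By (3), we also have $N(W_{t,s}+2Ps)\le k^t(1+\frac1{2t})^t\le2k^t$.

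3. *Many members of $X_{t,s}$ are optimal.* A cheaper competitor $y$ of $x\in X_{t,s}$ vanishes beyond coordinate $t+1$, has $y_{t+1}\le s$, and satisfies
$$\sum_{i=1}^{t+1}a_i(x_i-y_i)\equiv0\pmod P.\tag{5}$$

   First consider $y_{t+1}<s$, and condition on $a_1,\dots,a_t$, which determine $X_{t,s}$. There are at most $sN(W_{t,s}+2Ps)\le P/4$ choices of $(y_1,\dots,y_{t+1})$. Each satisfies (5) with probability $1/P$. In expectation, at least $3k^t/4$ members of $X_{t,s}$ have no such competitor.

   If $y_{t+1}=s$, then $(x_1,\dots,x_t)$ and $(y_1,\dots,y_t)$ are distinct integer points of $[0,2tk]^t$. The expected number of such ordered pairs satisfying (5) is at most $(3tk)^{2t}/P=(3t)^{2t}k^t/(8s)\le k^t/8$.

Hence $X_{t,s}$ contains at least $k^t/2=P/(16s)$ uniquely optimal vectors in expectation. For some choice of the $a_i$, their total number is at least
$$\sum_{t=2}^r\sum_s\frac P{16s}\ge\frac P{16}\sum_{t=2}^r\Big(\frac{\ln P}{12t}-1\Big)=\Omega(P\log P\log\log P).$$
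□

Adding continuous columns $\pm1$ of sufficiently large cost leaves these vectors uniquely optimal. Both bounds therefore hold at the integer right-hand sides of the MILPs of Güzelsoy and Ralphs, when the coefficients are integers bounded by $\Delta$.

## 5 Two Constraints

For several constraints, our lower bounds come from uniquely optimal solutions that use linearly dependent columns many times.

**Lemma 7** *If $\mathcal X$ is a set of uniquely optimal vectors with distinct supports, then*
$$\nu(z)\ge2^{-m}\sum_{x\in\mathcal X}\beta(x).$$

**Proof.** For $x\in\mathcal X$, let $Y(x)$ be the box of integer vectors $0\le y\le x$ with $S(y)=S(x)$. It has $\prod_{j\in S(x)}x_j$ members, all uniquely optimal.

Given a repetition $R=(p;q_1,\dots,q_k)$, fix an optimal solution $x^0$ for $p$. Let the columns of the matrix $H$ be optimal solutions for the steps. If $y\in Y(x)$ and $R$ covers $Ay$, then $y=x^0+H\mu$ for some $\mu\in\mathbb Z^k_+$. The support of this vector depends only on the support of $\mu$. Hence $R$ covers points from at most $2^m$ of the boxes.

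The matrix $AH$ has a nonzero $k\times k$ minor. By the Cauchy–Binet formula, some $k$-element set $\sigma$ indexes both independent columns of $A$ and independent rows of $H$. Thus $y=x^0+H\mu$ is determined by its coordinates in $\sigma$. It follows that $R$ covers at most
$$\prod_{j\in\sigma\cap S(x)}x_j\le|Y(x)|/\beta(x)$$
points from $Y(x)$. This box therefore requires at least $\beta(x)$ repetitions. Summing over the boxes proves the lemma. □

**Theorem 8** *For fixed $m\ge2$, we have $\nu_m(\Delta)=\Omega(\Delta^{m+1/3})$. In particular, $\nu_2(\Delta)=\Omega(\Delta^{7/3})$.*

**Proof.** First let $m=2$. For a large integer $h$, put $K=200h^4$ and $Q=15Kh$. Let $V$ be the set of primitive integer vectors in $[h,2h]^2$, so that $|V|=\Omega(h^2)$. Their slopes $s=v_2/v_1$ lie in $[1/2,2]$ and differ pairwise by at least $1/(4h^2)$.

For $v\in V$ with slope $s$, put $\bar v=(v_1,2v_2)$ and define
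$$Y_v=\{\theta v+\theta'\bar v\mid0\le\theta<1,\ K\le\theta'<2K\}\cap\mathbb Z^2,$$
$$G_s(\xi,\eta)=9h^2(2s\xi_2-s^2\xi_1)+s\eta_2-s^2\eta_1\qquad(\xi,\eta\in\mathbb R^2).$$
The set $Y_v$ has $Kv_1v_2\ge Kh^2$ members, all in $[0,9Kh]^2$.

Each column belongs to one $v\in V$ and has a *high part* $\xi$ and a *low part* $\eta$.

- The two *ray columns* have $\xi=v$ and $\eta\in\{0,v\}$. The column is $2(Q\xi+\eta)$, and its cost is $G_s(\xi,\eta)$.
- There is one *start column* for each $\xi\in\{0,\dots,h-1\}^2$ and $\eta\in Y_v$. The column is $2(Q\xi+\eta)+e_1$, and its cost is $G_s(\xi,\eta)+M$.

All columns are nonnegative and nonzero, and their entries are $O(h^6)$.

Let $x$ consist of one start column of $v$ and $K$ copies of each ray column of $v$. We show that, for large $M$, every such $x$ is uniquely optimal. Let $x'$ be optimal for $Ax$.

1. *The solution $x'$ uses exactly one start column.* By parity, it uses an odd number. There are finitely many vectors $x$, each with finitely many competitors, so a large $M$ excludes three or more.

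2. *The solutions $x$ and $x'$ have the same high sum and the same low sum.* In each coordinate, the high sum of $x$ is at most $5Kh$ and its low sum is at most $11Kh<Q$. Hence the high sum of $x'$ is no larger than that of $x$. The low sum of $x'$ is then at most $9Kh+5Kh<Q$. Division with remainder by $Q$ proves the claim.

3. *All columns of $x'$ belong to $v$.* Let $v'\ne v$ have slope $s'$. Put $\delta=|s'-s|$ and $D=G_{s'}-G_s$. Direct calculation gives
$$D(v',0)=9h^2v_1'\delta^2,\qquad|D(0,v')|\le2v_1'\delta,\qquad D(0,\bar v')=v_1'\delta^2,$$
and $|D(\xi,0)|\le36h^2v_1'\delta$ for $\xi\in[0,h]^2$.

   On a ray column of $v'$, we thus have $D\ge v_1'\delta(9h^2\delta-2)>0$. On a start column of $v'$, we have $D\ge v_1'\delta(K\delta-2-36h^2)>0$. Since $G_s$ is linear, steps 1 and 2 show that $cx'-cx$ is the sum of these values over the columns of $x'$ not belonging to $v$. Optimality leaves no such column.

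4. *We have $x'=x$.* By steps 2 and 3, the high parts of the two start columns differ by an integer multiple of $v$, and so do their low parts. The definition of the start columns forces both multiples to be zero. The high and low sums then determine the two ray multiplicities.

The two ray columns are parallel, so $\beta(x)\ge K$. There are $\Omega(h^2\cdot h^2\cdot Kh^2)$ such vectors, with distinct supports. Lemma 7 gives $\nu(z)=\Omega(h^6K^2)=\Omega(h^{14})$, and we may take $h=\Theta(\Delta^{1/6})$.

For $m>2$, add $m-2$ separate one-row problems, each with columns $1,\dots,\Delta$ of cost one. Their unit vectors are uniquely optimal, so each added row multiplies the number of supports by $\Delta$. □

## 6 Many Constraints

The bound of Theorem 5 is roughly the product of $\Delta^m$ supports and $\Delta^m$ choices of multiplicities. To attain it, almost every row must contribute to both factors. We achieve this recursively. The existing rows are reused to record a label, which multiplies the number of supports. New rows verify the label and also increase $\beta$. As in Behrend [1946], the labels are placed on a sphere.

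**Definitions**

- A vector $x\in\mathbb Z_+^n$ is *rigid* if it is the only nonnegative integer solution of $Ay=Ax$.
- Let $m$ and $\kappa$ be positive integers and let $\alpha$ be real. The triple $(m,\alpha,\kappa)$ is *attainable* if, for all sufficiently large $\Delta$, some $m$-row matrix as in Section 2 has a set $\mathcal X$ of rigid vectors with distinct supports such that
$$\|x\|_1\le\Delta^\kappa\quad\text{for all }x\in\mathcal X,\qquad\sum_{x\in\mathcal X}\beta(x)\ge\Delta^\alpha.$$

**Lemma 9** *Let $(m,\alpha,\kappa)$ be attainable, and let $t\ge\kappa$ and $k\ge1$ be integers with $tk\le m-3$. Then*
$$\big(m+2+(k+2)(t+\kappa+3),\ \ \alpha-\kappa+2tk,\ \ t+1\big)$$
*is attainable.*

**Proof.** Let $\Delta$ be large, and let $A$ and $\mathcal X$ be as in the definition. Put $Q=\Delta^t$, $g=t+\kappa+3$ and $q=\Delta^g$.

The set of *labels* is $U=\{0,2,\dots,2Q-2\}^k$. Some sphere centered at the origin contains at least $\Delta^{m-2}/m\ge Q^k$ points of $\{1,\dots,\Delta\}^m$. Assign distinct points $w_u$ of this sphere to the labels $u\in U$. Also put $V_u=\{u,u+e_1,\dots,u+e_k\}$.

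The new matrix has the $m$ old rows, two counting rows, $k$ counters of length $g$, and one counter of length $2g$. Write $[y]$ for the vector of base-$\Delta$ digits of $y$, least significant first. Besides the carry columns, the matrix has the following columns.

| Column | Old rows | Counting rows | Counters |
|---|---|---|---|
| Old column $j$ | $a_j$ | $(1,0)$ | $0$ |
| Item $v\in V_u$, for $u\in U$ | $w_u$ | $(0,1)$ | $[v_1],\dots,[v_k],[v\cdot v]$ |

The numbers fit in their counters, and all entries have absolute value at most $\Delta$.

For $x\in\mathcal X$ and $u\in U$, let $x^u$ agree with $x$ on the old columns. Give it the value $Q$ on every item of $V_u$ and on every carry column, and the value zero elsewhere.

We show that $x^u$ is rigid. Consider any solution with the same right-hand side. By the counting rows, its old part $y$ has $\|y\|_1=\|x\|_1$, and it uses exactly $T=(k+1)Q$ items. List them as $v^1,\dots,v^T$, with labels $u^1,\dots,u^T$. Let $f$ be the number of indices $j$ with $u^j\ne u$.

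1. *The old rows bound $f$.* They give
$$\sum_j(w_u-w_{u^j})=A(y-x).$$
For $u'\ne u$, the integer $w_u\cdot(w_u-w_{u'})=\frac12\|w_u-w_{u'}\|_2^2$ is positive. Taking the inner product with $w_u$ therefore gives $f\le2m\Delta^{\kappa+2}$.

2. *The first $k$ counters determine the sum of the items.* The reading of counter $i$ gives $\sum_j(v_i^j-u_i)\equiv Q\pmod q$. The two sides differ by at most $T+2Qf<q$. Hence
$$\sum_j(v^j_i-u_i)=Q,\qquad i=1,\dots,k.\tag{6}$$

3. *The last counter forces $f=0$.* Let
$$\psi(v)=\sum_{i=1}^k(v_i-u_i)(v_i-u_i-1).$$
This function vanishes on $V_u$. Any other item has a coordinate with $v_i-u_i\notin\{0,1\}$, because labels have even coordinates. For such an item, $0<\psi(v)\le4kQ^2$.

   The function $\psi(v)-v\cdot v$ is affine. By (6) and the item count, its sum is the same for both solutions. The last reading now gives $\sum_j\psi(v^j)\equiv0\pmod{q^2}$. This sum lies between $0$ and $4kQ^2f<q^2$, so it is zero and $f=0$.

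4. *The solution equals $x^u$.* By (6), each item $u+e_i$ occurs $Q$ times, and hence so does $u$. The old rows give $Ay=Ax$, so $y=x$. The carry variables are then determined, since their columns are independent.

It remains to estimate $\beta(x^u)$. Let $\sigma\subseteq S(x^u)$ index independent columns of the new matrix. Appending a counting row to $A$ raises the rank of any set of columns by at most one. Thus the old columns in $\sigma$ are independent in $A$ after at most one is removed. The old columns outside $\sigma$ therefore contribute at least $\beta(x)/\Delta^\kappa$ to the product in (2).

Let $G=(k+2)g$ be the number of counter rows. The $G+k+1$ carry and item columns in $S(x^u)$ span a space of dimension at most $G+1$, because the items agree outside the counters. At least $k$ of these columns lie outside $\sigma$. Consequently,
$$\beta(x^u)\ge\Delta^{-\kappa}Q^k\beta(x).$$

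The vectors $x^u$ have distinct supports, and there are $Q^k$ labels. Their $\beta$-values therefore sum to at least $\Delta^{\alpha-\kappa+2tk}$. Finally, $\|x^u\|_1\le\Delta^\kappa+(G+k+1)Q\le\Delta^{t+1}$. □

**Theorem 10** *For every $\varepsilon>0$ there is an $m_0$ with the following property. For each $m\ge m_0$ and all sufficiently large $\Delta$, some $m$-row integer matrix with entries of absolute value at most $\Delta$ satisfies*
$$\nu(z)\ge\Delta^{(2-\varepsilon)m}$$
*for every objective vector $c$, including $c=0$.*

**Proof.** Call $\gamma\ge0$ *reachable* if there is a $\kappa$ such that $(m,\gamma m,\kappa)$ is attainable for all sufficiently large $m$. The identity matrix with $\mathcal X=\{0\}$ shows that $0$ is reachable.

Suppose that $\gamma$ is reachable with parameter $\kappa$, and let $0\le\gamma'<1+\gamma/2$. Choose $\delta>0$ and then an integer $t\ge\kappa$ such that
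$$\frac{\gamma+2}{2+2\delta}>\gamma',\qquad\frac{\kappa+3}{t}\le\delta.$$
Given a large $m'$, apply Lemma 9 with $m=\lfloor m'/(2+2\delta)\rfloor$ and $k=\lfloor(m-3)/t\rfloor$. The new matrix has at most $(2+\delta)m+O(1)\le m'$ rows, and we pad it with zero rows. The new exponent is at least $(\gamma+2)m-O(1)\ge\gamma'm'$. The implied constants and the new parameter $t+1$ do not depend on $m'$. Thus $\gamma'$ is reachable.

Iterating, every $\gamma\in[0,2)$ is reachable. A matrix with a rigid vector has no nonzero nonnegative integer vector in its kernel. Hence $z(0)=0$ for every $c$, and every rigid vector is uniquely optimal. Fix a reachable $\gamma>2-\varepsilon$. For large $\Delta$, Lemma 7 gives
$$\nu(z)\ge2^{-m}\Delta^{\gamma m}\ge\Delta^{(2-\varepsilon)m}.$$
□

## 7 Conclusion

The explicit formula of Güzelsoy and Ralphs extends beyond the concave case if one takes a minimum of repetitions. For one constraint, the worst-case price is a factor of order $\log\Delta\log\log\Delta$ in the number of terms. For a large fixed number of constraints, the worst-case number of terms is roughly the square of the number of possible columns, even when the formula only has to describe feasibility.

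We have not determined the exact exponent for any fixed $m\ge2$. Our lower bounds apply to minima of repetitions with independent steps, and they do not bound the size of formulas with nested rounding.

## References

I. Aliev, G. Averkov, W. Jones, and T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.

F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

C.E. Blair. A closed-form representation of mixed-integer program value functions. *Mathematical Programming*, 71:127–136, 1995.

C.E. Blair and R.G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

A.Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

T.M. Chan and Q. He. More on change-making and related problems. *J. Comput. System Sci.*, 124:159–169, 2022.

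D. Chistikov and C. Haase. The taming of the semi-linear set. In *Proceedings of ICALP*, 2016.

M. Deng, X. Mao, and Z. Zhong. On problems related to unbounded SubsetSum: A unified combinatorial approach. In *Proceedings of SODA*, 2023. arXiv:2202.13484.

F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

P.C. Gilmore and R.E. Gomory. The theory and computation of knapsack functions. *Operations Research*, 14:1045–1074, 1966.

R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and Its Applications*, 2:451–558, 1969.

M. Güzelsoy and T.K. Ralphs. The value function of a mixed-integer linear program with a single constraint. Technical report, Lehigh University, 2008.

S. Hoşten and R.R. Thomas. Standard pairs and group relaxations in integer programming. *J. Pure Appl. Algebra*, 139:133–157, 1999.

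J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49:616–639, 2002.

E. Kopczyński and A.W. To. Parikh images of grammars: Complexity and applications. In *Proceedings of LICS*, 2010.

R.P. Stanley. A zonotope associated with graphical degree sequences. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, pages 555–570, 1991.
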